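# Regularization in Place of a Linesearch: A Full-Step Fischer-Burmeister Method for Quadratic and Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the regularization in the regularized and smoothed Fischer-Burmeister method (FBRS) can replace its linesearch. We show that it can. On every convex quadratic program (QP), no unit step after the first increases the residual $\|F\|$ if the regularization is at least $\min\{2,\|F\|/\rho\}$, where $\rho$ is the smallest square root computed in evaluating $F$. Both constants in this threshold are sharp, and with small regularization unit steps can cycle on a strictly convex QP. A matrix inequality gives a similar threshold for second-order cone and semidefinite constraints. The resulting Newton method solves one linear system per iteration and never tests a step. From any initial guess it either drives the residual to zero or produces an infeasibility certificate. It converges linearly on every solvable QP. At strictly complementary solutions, isolated or not, its order of convergence is $2$ for QPs and $5/3$ for conic programs.

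## I. Introduction

A linear model predictive controller solves a convex QP in every sampling period, usually starting from the previous solution. Newton methods for complementarity reformulations suit this task because they accept any initial guess. Far from a solution their steps are unreliable, so they are combined with a mechanism that shortens, rejects or corrects a step.

The FBRS method of Liao-McPherson, Huang and Kolmanovsky [1] is of this kind. It rewrites the optimality conditions with the Fischer-Burmeister (FB) function [2]. It then adds to the Jacobian the derivative of $\delta(v+y)$, where $v$ is the multiplier and $y$ the constraint residual. In [1] the parameter $\delta\approx10^{-8}$ protects the factorization. The analysis treats it as an error that must stay small, and a linesearch provides global convergence. However, the accelerated embedded code in [1] runs with its safeguards switched off. This suggests a question: *can $\delta$ be chosen, without knowledge of the problem data, so that the unit step is always safe?*

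We answer the question affirmatively and find the sharp threshold for QPs. In the coordinate $w=v+y$ singled out by the regularizer, the FB residual is a monotone operator, and an FBRS step is a linearized proximal step. An exact identity then shows when this step dissipates more than its own linearization error. Monotonicity alone does not explain the result. The Douglas-Rachford residual $\min(y,v)$ is also monotone in $w$, and we show that no constant $\delta$ guarantees descent for it. The analysis covers second-order cones and non-unique multipliers, both left as future work in [1], as well as semidefinite constraints.

The closest methods all retain a safeguard. FBstab [3] handles degenerate and infeasible QPs with an outer proximal loop and an inner linesearch. Newton methods for monotone equations and splitting residuals use projection steps or acceptance tests [4], [5], [6]. LeAP-SSN [7] backtracks on the regularization. Unit steps with an explicit regularization are globally convergent for convex minimization with a Lipschitz Hessian [8], [9], but the FB residual is not a gradient and, without smoothing, is not differentiable. Path-following methods [10], [11] have far better worst-case complexity than we obtain, but must enter and remain in a neighbourhood of a path. We know of no earlier Newton method for these problem classes that combines arbitrary initial guesses, untested unit steps, global convergence and a superlinear rate.

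Several ingredients come from earlier work. The coordinate $v+y$ is Minty's parametrization [12], and the residual is known to be nonincreasing along continuous-time regularized Newton flows [13]. Our local analysis follows the error bound arguments of [14], [15], and our certificates have the form used in [3], [16]. The cycling example adapts the circulant matrices with which [17] made the Newton-min method cycle. The conic FB function is studied in [18], [19], [20] and is globally Lipschitz [21]. The nonexpansiveness in Lemma 1 can also be deduced from Lieb's concavity theorem [22]. We give a direct proof because we need a quantitative form.

*Notation:* The Euclidean or Frobenius norm is $\|\cdot\|$, and the spectral norm of a matrix is $\|\cdot\|_{\rm op}$. Linear maps between Euclidean spaces carry the induced norm, and $A^*$ is the adjoint of $A$. We write $\mathcal L_rX=rX+Xr$. A prime marks a quantity at a second point, and $\Delta$ the corresponding difference.

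## II. Problem Formulation

We study the problem

$$\min_z\ \tfrac12z^THz+f^Tz\quad\text{s.t.}\quad y=b-Az\in\mathcal K,\tag{1}$$

where $H\succeq0$ and $\mathcal K\subset\mathbb E$ is a product of nonnegative orthants, second-order cones and real semidefinite cones. We call (1) a QP when $\mathcal K$ is an orthant. Of the three assumptions in [1] we keep only the following.

**Assumption 1.** $\ker H\cap\ker A=\{0\}$.

To treat all cones together, we regard $\mathbb E$ as a space of block diagonal symmetric matrices that contains $I$ and is closed under squaring. Then $\mathcal K$ consists of its positive semidefinite elements. A scalar inequality is a $1\times1$ block.

A second-order cone vector $(\xi_0,\xi)$ is the block $\xi_0I+\sum_i\xi_i\Omega_i$, where the $\Omega_i$ are traceless, anticommuting, symmetric matrices of some order $\ell$ with $\Omega_i^2=I$. Its eigenvalues are $\xi_0\pm\|\xi\|$, and we give this block the weight $2/\ell$ in the trace. This representation is used only in proofs, since computations can use the usual Jordan product.

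Put $\langle X,Y\rangle=\operatorname{tr}X^TY$. Every $X\in\mathbb E$ satisfies $\|X\|_{\rm op}\le\|X\|$. Expanding $\|X\|^2$ therefore gives

$$X=\sum_iB_i^TC_i\in\mathbb E\quad\Longrightarrow\quad\|X\|\le\sum_i\|B_i\|\,\|C_i\|.\tag{2}$$

For $x=(z,v)$ and a fixed $\varepsilon\ge0$, define

$$F_\varepsilon(x)=\begin{bmatrix}Hz+f+A^*v\\ \phi_\varepsilon(y,v)\end{bmatrix},\qquad \phi_\varepsilon(y,v)=y+v-(y^2+v^2+\varepsilon^2I)^{1/2}.$$

It is known that $\phi_\varepsilon(y,v)=0$ if and only if $y,v\succeq0$ and $yv=\frac12\varepsilon^2I$ [18], [19]. The roots of $F_0$ are thus the Karush-Kuhn-Tucker (KKT) points of (1). For $\varepsilon>0$ the roots lie on the central path. We do not assume that a root exists.

## III. Some Concepts from Matrix Analysis

View $p=(p_1,p_2,p_3)\in\mathbb E^3$ as a block column, and put $r=T(p)=(p^Tp)^{1/2}$. Then $\|r\|=\|p\|$. If $r\succ0$, the map $T$ is smooth at $p$, and its derivative $E$ satisfies

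$$\mathcal L_r(Eu)=p^Tu+u^Tp,\qquad Ep=r,\qquad\langle r,Eu\rangle=\langle p,u\rangle.\tag{3}$$

If $r$ is singular, $E$ denotes any convex combination of limits of such derivatives at points tending to $p$. The last two identities in (3) remain valid. For QPs this convention gives the C-differential used in [1].

Given a second point $p'$ with $r'=T(p')$, define

$$g=r'-Ep'=\Delta r-E\Delta p,\qquad D=\|\Delta p\|^2-\|\Delta r\|^2,\qquad Q=rr'-p^Tp'.$$

Here $g$ is the linearization error, and $D=2\operatorname{tr}Q=2\langle r,g\rangle$. In the orthant case $g\ge0$ componentwise.

**Lemma 1.** *We have $\|E\|\le1$, $D\ge0$ and $\|g\|^2\le2\langle r',g\rangle$. If $r,r'\succ0$, then $Z=r^{-1/2}Qr'^{-1/2}$ satisfies $\|Z\|^2\le D$.*

*Proof.* Suppose first that $r,r'\succ0$. The matrices $U=pr^{-1}$ and $U'=p'r'^{-1}$ have orthonormal columns. On the space of all block diagonal matrices, consider the self-adjoint map

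$$\Gamma(X)=\sum_j r^{-1/2}p_jr^{-1/2}\,X\,r'^{-1/2}p_j'r'^{-1/2}.$$

The substitution $X=r^{1/2}Yr'^{1/2}$ shows that $\Gamma$ is similar to $Y\mapsto U^T\operatorname{diag}(Y,Y,Y)U'$. The latter map does not increase the spectral norm. Hence the spectrum of $\Gamma$ lies in $[-1,1]$, and $(I-\Gamma)^2\preceq2(I-\Gamma)$.

For $X=r^{1/2}r'^{1/2}$ we have $(I-\Gamma)X=Z$ and $\langle X,Z\rangle=\operatorname{tr}Q$. This proves $\|Z\|^2\le D$.

Next take $p'=p$ in $\Gamma$, and let $X=r^{1/2}Yr^{1/2}$ with $Y\in\mathbb E$. By (3), $E^*\mathcal L_rY=(p_jY+Yp_j)_j$. Therefore

$$\|\mathcal L_rY\|^2-\|E^*\mathcal L_rY\|^2=2\langle X,(I-\Gamma)X\rangle\ge0,$$

so $\|E\|\le1$. Limits and convex combinations extend $D\ge0$ and $\|E\|\le1$ to singular points. Finally, $\|r'-g\|=\|Ep'\|\le\|r'\|$ gives the bound on $g$. ∎

## IV. The Algorithm and its Properties

From now on $p=(y,v,\varepsilon I)$, $r=T(p)$, $\rho=\lambda_{\min}(r)$ and $\bar\rho=\lambda_{\max}(r)$. With $\Delta y=-A\Delta z$, the regularized Newton system is

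$$\begin{aligned}H\Delta z+A^*\Delta v&=-(Hz+f+A^*v),\\(1+\delta)(\Delta y+\Delta v)-E(\Delta y,\Delta v,0)&=-\phi_\varepsilon(y,v).\end{aligned}\tag{4}$$

For a QP this is exactly the system solved by FBRS. Define

$$\hat\delta(x)=\begin{cases}\|F_\varepsilon(x)\|/\rho&\text{for a QP},\\[2pt]2\big(\bar\rho\,\|F_\varepsilon(x)\|^2\big)^{1/3}/\rho&\text{otherwise},\end{cases}$$

with $\hat\delta=\infty$ if $\rho=0$. For a QP, $\rho=\min_i\sqrt{y_i^2+v_i^2+\varepsilon^2}$ is a by-product of evaluating the residual.

> **Algorithm 1: Full-step FBRS**
>
> Choose any $x_0$. For $k=0,1,\dots$
>
> 1. Stop if $\|F_\varepsilon(x_k)\|\le\tau$.
> 2. Set $\delta_k=\min\{4,\hat\delta(x_k)\}$.
> 3. Solve (4) at $x_k$ with $\delta=\delta_k$, and set $x_{k+1}=x_k+\Delta x_k$.

After the first iteration the residual never increases (Theorem 3). It either tends to zero, or the scaled steps converge to an infeasibility certificate (Theorem 4). Theorem 5 gives the linear and superlinear rates. In asymptotic statements we take $\tau=0$ and assume that no iterate is an exact root.

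**Remark 1.** The cap $4$ lets one proof cover all cones. Any cap above $2$ works for QPs, and any cap in $(\sqrt{10},4]$ works in general, with different numerical constants in Section VII.

## V. The Iteration Matrix in Monotone Coordinates

Let $\mathcal M=\{x: Hz+f+A^*v=0\}$. By the first row of (4), every unit step ends in $\mathcal M$.

**Theorem 1.** *The map $x\mapsto w=y+v$ is an affine bijection from $\mathcal M$ to $\mathbb E$. The function $\Phi(w)=\phi_\varepsilon(y,v)$ satisfies*

$$\langle\Phi(w')-\Phi(w),w'-w\rangle\ge\tfrac12\|\Phi(w')-\Phi(w)\|^2.\tag{5}$$

*System (4) is nonsingular for all $x$, $\delta>0$ and $\varepsilon\ge0$. For $x\in\mathcal M$, its solution $d=\Delta y+\Delta v$ is given by*

$$(J+\delta I)d=-\Phi(w),\qquad J=I-EP,\tag{6}$$

*where $P$ is the linear part of $w\mapsto p$. Moreover, $\|P\|\le1$ and $\|(J+\delta I)^{-1}\|\le1/\delta$.*

*Proof.* Given $w$, the condition $x\in\mathcal M$ reads $(H+A^*A)z=-f-A^*(w-b)$. This determines $z$ by Assumption 1, and then $v$. Any two points of $\mathcal M$ satisfy

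$$\|\Delta w\|^2-\|\Delta p\|^2=2\langle\Delta y,\Delta v\rangle=2\Delta z^TH\Delta z\ge0.\tag{7}$$

Hence $\|P\|\le1$. By Lemma 1, $w\mapsto w-\Phi(w)=T(p)$ is nonexpansive, which is equivalent to (5).

Since $\|EP\|\le1$, we have $\langle Jd,d\rangle\ge0$ for all $d$. This gives the bound on the inverse. A solution of the homogeneous version of (4) is a direction of $\mathcal M$ with $(J+\delta I)d=0$, so it vanishes. ∎

## VI. Examples

The examples in this section are analytical. They show that the regularization cannot be left small, and that the QP threshold of Theorem 3 is sharp.

### A. An attracting cycle

Consider

$$\min_z\ z^TMz+\mathbf 1^Tz\quad\text{s.t.}\quad Mz+\mathbf 1\ge0,\ \ z\ge0,\qquad M=\begin{bmatrix}4&7&0\\0&4&7\\7&0&4\end{bmatrix}.\tag{8}$$

The Hessian $M+M^T$ has eigenvalues $22,1,1$. The solution $z=0$ is strictly complementary and has linearly independent active constraints. Thus all assumptions of [1] hold.

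**Theorem 2.** *For (8) there are $\eta>0$ and a nonempty open set of initial points with the following property. If $\varepsilon\in[0,\eta]$ and all $\delta_k\in[0,\eta]$, then unit steps of (4) give $\inf_k\|F_0(x_k)\|>0$.*

*Proof.* First let $\delta=\varepsilon=0$, and suppose that $y_iv_i<0$ for all $i$. The complementarity rows of (4) become

$$y_i'=-t_iv_i',\qquad t_i=\frac{r_i-v_i}{r_i-y_i}>0.$$

Since the Hessian is positive definite, the next iterate is a smooth function of the six slopes $t_i$. The next slope is $G(t_i)$ if $v_i'<0$, and $\hat G(t_i)=1/G(1/t_i)$ if $v_i'>0$, where

$$G(t)=\big(1+\sqrt{1+t^2}\big)\big(t+\sqrt{1+t^2}\big).$$

Start with $t^{(1)}\in[0.49,0.5]$. Apply $\hat G$ once and then $G$ four times. Both functions are increasing, so evaluation at the endpoints gives

$$t^{(2)}\in[0.07,0.073],\quad t^{(3)}\in[2.1,2.2],\quad t^{(4)}\in[14,16],\quad t^{(5)}\in[400,550],\quad t^{(0)}>3\cdot10^5.$$

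Since $\hat G(t^{(0)})\in[0.49,0.5]$, the return map has a fixed point. We use the corresponding periodic sequence, with superscripts modulo six. Direct differentiation gives $0<tG'(t)/G(t)\le\min\{2,2t\}$. The derivative of the return map at the fixed point is therefore at most $2^6/t^{(0)}<10^{-3}$.

At time $k$, assign the slopes $t_i=t^{(k+2i)}$ and $t_{3+i}=1/t_i$ for $i=1,2,3$. Substitution shows that the next iterate is

$$z=-(M+\operatorname{diag}(t_1,t_2,t_3))^{-1}\mathbf 1,\qquad v=(z,\ Mz+\mathbf 1).$$

By Cramer's rule, the component of $z$ with slope $t^{(j)}$ has the sign of

$$(4+t^{(j+4)})(3-t^{(j+2)})-49.$$

The intervals above show that this number is positive for $j=0,1$ and negative for $j=2,3,4,5$. These are exactly the signs that advance each $t^{(j)}$ to $t^{(j+1)}$. The last three slopes remain the reciprocals of the first three, because their pairs have $y$ and $v$ interchanged. We obtain an orbit of period six on which $y_iv_i<0$ for every $i$, so $F_0\ne0$.

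Near this orbit the signs do not change, and the six slopes evolve independently. The Newton map factors through the slopes, so the Jacobian of its sixth iterate has spectral radius below $10^{-3}$. In a suitable norm, this iterate maps a small closed ball around an orbit point into its interior. The Newton map is smooth in $(x,\delta,\varepsilon)$ near the orbit. The ball therefore remains invariant under any six steps with sufficiently small parameters. ∎

Multiplying $f,b,x_0,\varepsilon$ by a common factor scales the iterates and residuals by that factor. A small copy of (8) thus also defeats unit steps under the update $\delta\leftarrow\min\{\delta,\|F_\varepsilon\|\}$ of [1], whatever the initial $\delta$.

### B. Sharpness of the threshold

**Proposition 1.** *Let $\varepsilon=0$. In each of the following cases there are a strictly convex QP in one variable, with a unique KKT point, and a point $x\in\mathcal M$ at which the unit step increases the residual.*

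1. *The regularization is any prescribed $\delta\in(0,2)$.*
2. *The regularization is $\delta=c\|F_0(x)\|/\rho$ for any prescribed $c\in(0,1)$. This $\delta$ can be arbitrarily small.*
3. *The function $\phi_0$ is replaced by $\min(y,v)$, the regularizer is still $\delta(v+y)$, and $\delta>0$ is any prescribed number.*

*Proof.* Suppose that $y,v,\Delta y,\Delta v$ are given with $\Delta y^T\Delta v>0$. Set

$$z=0,\quad\Delta z=1,\quad A=-\Delta y,\quad b=y,\quad H=\Delta y^T\Delta v,\quad f=-A^Tv.$$

Then $x\in\mathcal M$ and the first row of (4) holds. We use this construction in cases 1 and 3. There the constraints are two distinct lower bounds on $z$, so the KKT point is unique.

*Case 1.* Choose a unit vector $u\in\mathbb R^2$ with $u_1<0<u_2$ and $u_1+u_2=1/(1+\delta)$. Put $c=-u_1u_2=\delta(2+\delta)/(2(1+\delta)^2)$. For $\eta,t>0$, set

$$\Delta y=(-u_1,\eta),\quad\Delta v=(-u_2,\ 1+c/\eta),\quad(y_1,v_1)=tu,\quad(y_2,v_2)=(-\psi,1/t),$$

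where $\psi=(1+\delta)\eta+\delta(1+c/\eta)$. Then $H=\eta$.

As $t\downarrow0$, the residual tends to $(0,-\psi)$, and the gradients of the two square roots tend to $u$ and $(0,1)$. The limiting system (4) is nonsingular by the proof of Theorem 1, and the displayed direction solves it. The new residual therefore tends to $\big(-\frac{2+\delta}{1+\delta},\ \eta-\psi\big)$. The change in the squared residual tends to

$$\frac{4-\delta^2}{1+\delta}-2\delta\eta-(1+2\delta)\eta^2,$$

which is positive for small $\eta$.

*Case 2.* Take $H=1$, $f=A=z=0$, $b=t$ and $v=1$. As $t\downarrow0$, we have $\phi_0=t+O(t^2)$ and $\delta=ct+O(t^2)$. Hence $\Delta v\to-1/c$. The old residual tends to zero, while the new one tends to $2(1-1/c)\ne0$. The increase persists for small $A\neq0$.

*Case 3.* Take $\Delta y=(1,\eta)$ and $\Delta v=(-\eta,1+\eta)$, so that $H=\eta^2$. Let

$$y=-\Delta y-\delta(\Delta y+\Delta v),\qquad v=(y_1+\eta^2,\ 1).$$

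Then $y<v$, and this direction solves the regularized Newton system. For small $\eta$ the new residual is $(y_1-\eta+\eta^2,\ y_2+\eta)$. Since $y=-(1+\delta,\delta)+O(\eta)$, the squared residual grows by $2\eta+O(\eta^2)$. ∎

## VII. Convergence of the Algorithm

We first bound the linearization error $g$ in terms of $D$. We then insert these bounds into an identity for the merit function and derive the global and local results.

### A. Key properties of the mapping

**Lemma 2.** *In the notation of Section III, the following estimates hold.*

1. *If $0\preceq m\preceq cr$, then $\|g\|\le\sqrt{cD}+2\sqrt2\,\|r'-m\|$.*
2. *If $\rho=\lambda_{\min}(r)>0$, then*

$$\|g\|\le\frac{\|\Delta p\|^2}{\rho},\qquad\|g\|^2\le\Big(1+\frac{16\|r'\|_{\rm op}}{\rho}\Big)\frac{D\,\|\Delta p\|^2}{4\rho^2}.\tag{9}$$

*Proof.* By taking limits and convex combinations, we may assume that $r,r'\succ0$. In Result 1, write $m=r^{1/2}Cr^{1/2}$ with $0\preceq C\preceq cI$, and keep $C$ fixed during the approximation. By (3), $\mathcal L_rg=Q+Q^T$. We use $U,U',Z$ from Lemma 1.

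*Result 1.* Put $\Xi=r'-r'^{1/2}m^{1/2}$. Use an eigenbasis of $r'$ on the left, with eigenvalues $\alpha_i$, and an eigenbasis of $m$ on the right, with eigenvalues $\beta_j$. If $O$ is the change of basis, the entries of $\Xi$ and $r'-m$ are

$$\sqrt{\alpha_i}\,(\sqrt{\alpha_i}-\sqrt{\beta_j})\,O_{ij}\qquad\text{and}\qquad(\alpha_i-\beta_j)\,O_{ij}.$$

Hence $\|\Xi\|\le\|r'-m\|$. Now split

$$Q=Qr'^{-1}(r'^{1/2}m^{1/2}+\Xi)=r^{1/2}Br^{1/2}+r\tilde B,$$

where $B=Zm^{1/2}r^{-1/2}$ and $\tilde B=(I-U^TU')\Xi$. We have $\|B\|\le\sqrt{cD}$ and $\|\tilde B\|\le2\|r'-m\|$. In an eigenbasis of $r$,

$$g_{ij}=\frac{\sqrt{r_ir_j}}{r_i+r_j}(B_{ij}+B_{ji})+\frac{r_i\tilde B_{ij}+r_j\tilde B_{ji}}{r_i+r_j}.$$

The first matrix on the right has norm at most $\|B\|$. The second has norm at most $\sqrt2\|\tilde B\|$.

*Result 2.* We have $\mathcal L_rg=\Delta p^T\Delta p-(\Delta r)^2\in\mathbb E$. By (2), $2\rho\|g\|\le\|\Delta p\|^2+\|\Delta r\|^2$, which gives the first bound.

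For the second, put $Y=\Delta p-U\Delta r=p'-Ur'$ and $\chi^2=\|r'\|_{\rm op}/\rho$. Then

$$\mathcal L_rg=Y^TY+\Delta r\,U^TY+Y^TU\Delta r,\qquad U^TY=-r^{-1/2}Zr'^{1/2}.$$

Thus $\|U^TY\|\le\chi\sqrt D$. Taking traces gives $\|Y\|^2\le D+2\chi\sqrt D\|\Delta r\|$. By (2) and the Cauchy-Schwarz inequality,

$$2\rho\|g\|\le D+4\chi\sqrt D\,\|\Delta r\|\le\sqrt{D(1+16\chi^2)}\,\|\Delta p\|.\qquad∎$$

### B. Key properties of the merit function

Consider a unit step from $x\in\mathcal M$ to $x'$, with any $\delta>0$. Write $\phi=\Phi(w)$ and $\phi'=\Phi(w')$, so that $\|F_\varepsilon(x)\|=\|\phi\|$. Define

$$h=\phi-\phi'=\Delta r-d,\qquad s=\phi+\delta\Delta r,\qquad S=\|s\|^2+\delta(1+\delta)D.$$

**Proposition 2.** *The step satisfies*

$$\phi'+g=-\delta d,\qquad(1+\delta)h=s+g,\tag{10}$$

$$\|\phi\|^2-\|\phi'\|^2=\frac{S-\|g\|^2}{1+\delta}+2\delta\,\Delta z^TH\Delta z.\tag{11}$$

*Proof.* Equation (6) says that $\phi=\Delta r-g-(1+\delta)d$, which gives (10). Substituting $d=\Delta r-h$ in (7) yields

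$$-2\langle\Delta r,h\rangle=D+2\Delta z^TH\Delta z-\|h\|^2.$$

Therefore

$$\begin{aligned}\|\phi\|^2-\|\phi'\|^2&=2\langle s-\delta\Delta r,h\rangle-\|h\|^2\\&=\langle2s-(1+\delta)h,h\rangle+\delta D+2\delta\,\Delta z^TH\Delta z.\end{aligned}$$

By (10), the inner product in the last line equals $(\|s\|^2-\|g\|^2)/(1+\delta)$. ∎

### C. Acceptance of unit steps

**Theorem 3.** *Let $x\in\mathcal M$, $\varepsilon\ge0$ and $\delta>0$. The solution of (4) satisfies $\|F_\varepsilon(x+\Delta x)\|\le\|F_\varepsilon(x)\|$ whenever*

$$\delta\ge\min\{2,\ \|F_\varepsilon(x)\|/\rho\}\quad\text{for a QP},$$

$$\delta\ge\min\big\{\sqrt{10},\ 2(\bar\rho\|F_\varepsilon(x)\|^2)^{1/3}/\rho\big\}\quad\text{for any }\mathcal K.$$

*Proof.* We may assume $\phi\ne0$. By (11), it suffices to show that $\|g\|^2\le S$.

*Large regularization.* Let $\delta\ge1/2$, and set

$$m=r-\phi/\delta=\big((1+\delta)r-w\big)/\delta.$$

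Then $s=\delta(r'-m)$. Since $w^2\preceq2r^2$ and the square root is operator monotone, $-\sqrt2r\preceq w\preceq\sqrt2r$. Hence $0\preceq m\preceq cr$ with $c=2(1+\delta)/\delta$. Lemma 2 gives

$$\|g\|\le\frac{\sqrt2\sqrt{\delta(1+\delta)D}+2\sqrt2\,\|s\|}{\delta}\le\frac{\sqrt{10S}}{\delta}.\tag{12}$$

For a QP we have $g\ge0$, so $2\langle m,g\rangle\le cD$. Lemma 1 then gives

$$\|g\|^2\le2\langle m,g\rangle+\tfrac2\delta\langle s,g\rangle\le cD+\tfrac12\|g\|^2+\tfrac2{\delta^2}\|s\|^2.$$

Thus $\|g\|^2\le4S/\delta^2$. This proves the thresholds $\sqrt{10}$ and $2$.

*Small regularization, QP.* Suppose that $\|\phi\|\le\delta\rho$. Put $a=E\Delta p$ and $\alpha=\|a\|$. Theorem 1 gives $\alpha\le\|\Delta p\|\le\|d\|\le\rho$ and $(1+\delta)\|d\|\le\alpha+\delta\rho$. Consequently

$$\|\Delta p\|^2-\alpha^2\le(\|d\|+\alpha)(\|d\|-\alpha)\le2\delta\rho(\rho-\alpha).$$

In each component, $r_i'=r_i+a_i+g_i$ and $r_i'^2=r_i^2+2r_ia_i+\|\Delta p_i\|^2$, where $\Delta p_i=(\Delta y_i,\Delta v_i,0)$. Therefore

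$$g_i^2+2(\rho-\alpha)g_i\le g_i^2+2(r_i+a_i)g_i=\|\Delta p_i\|^2-a_i^2\le2\delta\rho(\rho-\alpha).$$

It follows that $g_i\le\delta\rho$, including when $\alpha=\rho$. Hence

$$\|g\|^2\le\delta\langle r,g\rangle=\delta D/2\le S/2.\tag{13}$$

*Small regularization, general cone.* Suppose that $8\bar\rho\|\phi\|^2\le\delta^3\rho^3$ and $\delta\le4$. Then

$$\|\Delta r\|^2\le\|\Delta p\|^2\le\|d\|^2\le\|\phi\|^2/\delta^2\le\rho^2/2.\tag{14}$$

Thus $\|r'\|_{\rm op}\le1.71\bar\rho$, and (9) gives

$$\|g\|^2\le7.1\,\frac{\bar\rho}{\rho^3}D\|d\|^2\le0.9\,\frac{\delta^2\|d\|^2}{\|\phi\|^2}\,S\le0.9S.\tag{15}$$

This covers the remaining case. ∎

**Corollary 1.** *Let $\theta_k=\|\phi_k\|^2$. Every step $k\ge1$ of Algorithm 1 satisfies*

$$S_k\le50(\theta_k-\theta_{k+1}),\qquad\|g_k\|\le\sqrt{S_k},\qquad\|h_k\|\le2\sqrt{S_k},\tag{16}$$

$$\|\phi_k\|\le6\|d_k\|,\qquad\|g_k\|\,\|\phi_k\|\le2\delta_k\|d_k\|\sqrt{S_k}.\tag{17}$$

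*Proof.* One of (12), (13) and (15) gives $\|g\|^2\le0.9S$. Now (16) follows from (10) and (11). The first part of (17) follows from $\|J+\delta I\|\le6$, and it implies the second part when $\delta=4$.

If $\delta<4$ and (1) is not a QP, the second part follows from (15). If $\delta<4$ for a QP, use $\|\phi\|=\delta\rho$ and

$$2\rho\|g\|\le D\le\|d\|^2-\|\Delta r\|^2\le2\|d\|\|h\|.\qquad∎$$

### D. Global convergence

The map $\Phi$ is continuous and monotone, hence maximal monotone. Therefore $\Phi+\delta I$ is onto for every $\delta>0$, and the closure of the range of $\Phi$ is convex [23, Ch. 12]. Let $\phi_\infty$ be the element of least norm in this closure.

**Theorem 4.** *For every $x_0$ and $\varepsilon\ge0$, Algorithm 1 has the following properties.*

1. *The residuals $\phi_k$ converge to $\phi_\infty$.*
2. *If $\Phi(w^*)=0$ and $\|\phi_N\|>\tau>0$, then*

$$N\le1+\frac{72}{\tau^2}\Big(\|w_1-w^*\|^2+800\|w^*\|^2\ln\frac{\|\phi_1\|}{\tau}\Big).$$

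3. *If $\phi_\infty\ne0$, then $\delta_k\Delta x_k$ converges to a point $(\bar z,\bar v)$ with*

$$H\bar z=0,\quad-A\bar z\in\mathcal K,\quad A^*\bar v=0,\quad\bar v\in\mathcal K,\quad f^T\bar z+\langle b,\bar v\rangle\le-\|\phi_\infty\|^2.$$

*In the last case, $\bar v$ certifies primal infeasibility or $\bar z$ certifies dual infeasibility. This case occurs for every QP without a solution.*

*Proof. Result 1.* By (16), $\|\phi_k\|$ decreases to a limit $L$, and $\sum_k\|g_k\|^2<\infty$. Suppose that $\|\Phi(\hat w_1)\|\le L-2c$ for some $\hat w_1$ and $c>0$. Define exact proximal iterates by

$$\Phi(\hat w_{k+1})+\delta_k(\hat w_{k+1}-\hat w_k)=0.$$

Monotonicity implies that $\|\Phi(\hat w_k)\|$ is nonincreasing. Put $e_k=w_k-\hat w_k$. By (10),

$$\delta_k(e_k-e_{k+1})=\phi_{k+1}-\Phi(\hat w_{k+1})+g_k.$$

For large $k$ the right side has norm at least $c$. Using monotonicity again,

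$$\|e_k\|^2\ge\|e_{k+1}\|^2-\frac{2\|g_k\|\|e_{k+1}\|}{\delta_k}+\frac{c^2}{\delta_k^2}\ge\Big(1-\frac{2\|g_k\|^2}{c^2}\Big)\|e_{k+1}\|^2+\frac{c^2}{32}.$$

From a sufficiently large index on, the product of the factors in parentheses stays above $1/2$. Iterating the inequality from that index makes its left side infinite, a contradiction. Hence $L=\|\phi_\infty\|$. A norm-minimizing sequence in a closed convex set converges to its element of least norm.

*Result 2.* Put $e=w-w^*$, so that $e'=\phi'+r'-w^*$. By (10), (5) and Lemma 1,

$$-\delta\langle d,e'\rangle\ge\tfrac12\|\phi'\|^2+\langle g,\phi'\rangle+\tfrac12\|g\|^2-\langle g,w^*\rangle\ge-\|g\|\|w^*\|.$$

Corollary 1 now gives

$$\begin{aligned}\|e_{k+1}\|^2-\|e_k\|^2&\le-\|d_k\|^2+4\|d_k\|\|w^*\|\sqrt{S_k/\theta_k}\\&\le-\tfrac12\|d_k\|^2+8\|w^*\|^2S_k/\theta_k\\&\le-\theta_k/72+400\|w^*\|^2\ln(\theta_k/\theta_{k+1}).\end{aligned}$$

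Sum this inequality over $k=1,\dots,N-1$.

*Result 3.* By (10), $\delta_kd_k\to-\phi_\infty$. Hence $\delta_k\Delta x_k$ converges to a direction $(\bar z,\bar v)$ of $\mathcal M$. With $\bar y=-A\bar z$, it satisfies $\bar y+\bar v=-\phi_\infty$.

Let $\pi_k=\sum_{j<k}1/\delta_j$. Then $\pi_k\to\infty$ and $x_k/\pi_k\to(\bar z,\bar v)$. Since $\phi_k/\pi_k\to0$, homogeneity gives $\phi_0(\bar y,\bar v)=0$. Thus $\bar y,\bar v\in\mathcal K$ and $\bar z^TH\bar z=\langle\bar y,\bar v\rangle=0$. It follows that $H\bar z=0$ and $A^*\bar v=0$.

On $\mathcal M$, the identity $\|w-\phi\|=\|p\|$ yields

$$\langle\phi,w\rangle\ge\langle y,v\rangle-\tfrac12\|\varepsilon I\|^2\ge f^Tz+\langle b,v\rangle-\tfrac12\|\varepsilon I\|^2.$$

Dividing by $\pi_k$ and passing to the limit proves the last inequality of the certificate.

For a QP we have $\phi_\varepsilon\le\min(y,v)$. If $\phi_\infty=0$, the linear system $x\in\mathcal M$, $y\ge0$, $v\ge0$ can be satisfied with arbitrarily small violation. By Farkas' lemma it is feasible. The QP is then feasible and bounded below, so it has a solution by the Frank-Wolfe theorem. ∎

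### E. Asymptotic convergence

**Theorem 5.** *Let $\{x_k\}$ be generated by Algorithm 1 from any $x_0$.*

1. *For every solvable QP with $\varepsilon=0$, the sequence converges R-linearly to a KKT point.*
2. *Suppose that an accumulation point $x^*$ is a root of $F_\varepsilon$ with $y^*+v^*\succ0$. Then $x_k\to x^*$ and $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^\nu)$, with $\nu=2$ for a QP and $\nu=5/3$ otherwise. The root need not be isolated.*
3. *If $\varepsilon>0$ and $F_\varepsilon$ has a root, the conclusion of Result 2 always holds.*

*Proof.* Let $W^*$ be the set of roots of $\Phi$. For $\bar w\in W^*$, with associated triple $\bar p$, put $\bar g=T(\bar p)-E\bar p$. Then $\phi=J(w-\bar w)+\bar g$, so

$$w'-\bar w=(J+\delta I)^{-1}\big(\delta(w-\bar w)-\bar g\big).\tag{18}$$

We claim that

$$\operatorname{dist}(w,W^*)\le\kappa\|\phi\|\quad\Longrightarrow\quad\|d\|\le(1+\kappa)^2\|\phi\|.\tag{19}$$

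This is immediate if $\delta=4$. Otherwise $\delta\rho\ge\|\phi\|$, by the definition of $\hat\delta$ or by (14). Take the nearest root $\bar w$. By (9), $\|\bar g\|\le\|w-\bar w\|^2/\rho$, and (18) gives $\|d\|\le(2\kappa+\kappa^2)\|\phi\|$.

*Result 1.* The map $w\mapsto\min(y,v)$ is piecewise affine, so its inverse is locally upper Lipschitz at zero [24]. Also $(2-\sqrt2)|\min(y_i,v_i)|\le|\phi_0(y_i,v_i)|$ [25]. Since $\phi_k\to0$, the hypothesis of (19) holds with a fixed $\kappa>0$ for all large $k$.

Let $N=\lceil9\kappa\rceil$, and suppose that $\theta_k\le(1+\frac1{800N})\theta_{k+N}$ for such a $k$. For $k\le j<k+N$, (10) and (16) give

$$\|\delta_jd_j+\phi_{k+N}\|\le2\sum_{i=k}^{k+N-1}\sqrt{S_i}\le2\sqrt{50N(\theta_k-\theta_{k+N})}\le\tfrac12\|\phi_{k+N}\|.$$

Hence $\langle\phi_{k+N},d_j\rangle\le-\theta_{k+N}/8$. If $\bar w$ is the root nearest to $w_k$, then

$$0\le\langle\phi_{k+N},w_{k+N}-\bar w\rangle\le\kappa\sqrt{\theta_k\theta_{k+N}}-N\theta_{k+N}/8<0,$$

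a contradiction. Thus $\theta_k$ eventually decreases by a fixed factor every $N$ steps. By (19), the steps also decrease R-linearly, which proves the result.

*Result 2.* The map $\Phi$ is smooth near $w^*$. We first establish a local error bound. Let $d\in\ker\Phi'(w^*)$. The matrices $y^*$ and $v^*$ commute, and $r^*=y^*+v^*$. In a common eigenbasis, (3) gives

$$(v_i^*+v_j^*)\Delta y_{ij}+(y_i^*+y_j^*)\Delta v_{ij}=0.$$

The coefficients are nonnegative and not both zero, so $\Delta y_{ij}\Delta v_{ij}\le0$. By (7), all these products vanish. Hence both terms in the display vanish.

If $\varepsilon>0$, this gives $d=0$. If $\varepsilon=0$, then $\Delta y$ is supported on the range of $y^*$, and $\Delta v$ on the range of $v^*$. In either case $w^*+d$ is a root for every small $d$ in the kernel.

Write $w-w^*=d+d^\perp$, with $d$ in the kernel and $d^\perp$ orthogonal to it. Near $w^*$ we have $\Phi(w)=\Phi'(w^*)d^\perp+o(\|d^\perp\|)$. Thus $\operatorname{dist}(w,W^*)\le\|d^\perp\|\le\kappa\|\Phi(w)\|$ for some $\kappa$.

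By (19), (10) and (9), iterates near $w^*$ satisfy

$$\|d_k\|=O(\|\phi_k\|),\qquad\|\phi_{k+1}\|\le\delta_k\|d_k\|+\|d_k\|^2/\rho_k=O(\|\phi_k\|^\nu).$$

Once an iterate is close enough to $w^*$, the residual at least halves at each step, and all later steps have total length $O(\|\phi_k\|)$. The sequence therefore stays near $w^*$ and converges. Its limit is the accumulation point $w^*$. Finally, $\frac12\|\phi_k\|\le\|w_k-w^*\|=O(\|\phi_k\|)$, which transfers the order of convergence to the iterates.

*Result 3.* The set $W^*$ is convex. By the kernel computation above, its points are isolated, so it is a singleton.

Whenever $W^*=\{w^*\}$, the convergence $\phi_k\to0$ forces $w_k\to w^*$. Indeed, suppose that $\|w_k-w^*\|\ge\eta>0$ along a subsequence, and let $u_k$ be the unit vector along $w_k-w^*$. By (5),

$$\tfrac12\|\Phi(w^*+\eta u_k)\|^2\le\eta\langle\Phi(w^*+\eta u_k),u_k\rangle\le\eta\langle\phi_k,u_k\rangle\to0.$$

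A limit point of $w^*+\eta u_k$ would be a second root. Result 2 now applies. ∎

The semismooth variant of [1] converges quadratically without strict complementarity. Unit steps recover this rate, up to a factor $k$, if the residual is allowed to increase.

**Corollary 2.** *Suppose that a QP has a solution satisfying the linear independence constraint qualification and the strong second order sufficient condition. Run Algorithm 1 with $\varepsilon=0$ and*

$$\delta_k=\min\{4,\ \hat\delta(x_k),\ (k+1)\|F_0(x_k)\|\}.$$

*From every $x_0$, the iterates converge superlinearly to the KKT point $x^*$, and $\|x_{k+1}-x^*\|=O(k\|x_k-x^*\|^2)$.*

*Proof.* If the third term determines $\delta_k$ at a step $k\ge1$, then $\|\phi_k\|\le4/(k+1)$ and $\|d_k\|\le1/(k+1)$. Since $\Phi$ is $2$-Lipschitz, $\|\phi_{k+1}\|\le6/(k+1)$. The other steps do not increase the residual. Hence $\phi_k\to0$ if such steps occur infinitely often. If they do not, Theorem 4 gives the same conclusion. The root is unique, so $e_k=w_k-w^*\to0$.

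Every admissible $J$ at $w^*$ is nonsingular. To see this, note that $Jd=0$ gives $\Delta y_i\Delta v_i\le0$ for all $i$, and hence $H\Delta z=0$ by (7). It also gives $\Delta y_i=0$ when $v_i^*>0$, and $\Delta v_i=0$ when $y_i^*>0$. The second order condition yields $\Delta z=0$, and linear independence then yields $\Delta v=0$.

By compactness there is $\sigma>0$ such that $\|Ju\|\ge\sigma\|u\|$ for all admissible $J$ near $w^*$. Take $\bar w=w^*$ in (18). The components of $\bar g$ vanish where $y_i^*=v_i^*=0$, and are $O(\|e_k\|^2)$ elsewhere. Since $J$ is monotone,

$$\|e_{k+1}\|\le\frac{\delta_k\|e_k\|+O(\|e_k\|^2)}{\sqrt{\sigma^2+\delta_k^2}}.$$

The bound $\delta_k\le4$ gives linear convergence, so $k\|e_k\|\to0$. The bound $\delta_k\le2(k+1)\|e_k\|$ gives the stated estimate. ∎

## VIII. Conclusion

The regularizer of FBRS is a proximal term for a monotone operator, and an explicit choice of its weight makes the linesearch unnecessary. For QPs, the threshold $\min\{2,\|F\|/\rho\}$ is sharp as a guarantee that the residual does not increase. We have not determined the smallest constant regularization that guarantees convergence alone. We also do not know whether $\sqrt{10}$ and the exponent $2/3$ can be improved for general cones. The global iteration bound has no explicit dependence on dimension or conditioning, but it is only of the order of a basic splitting method, up to a logarithm. The practical speed of the method remains to be measured.

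## References

[1] D. Liao-McPherson, M. Huang, and I. Kolmanovsky, "A regularized and smoothed Fischer-Burmeister method for quadratic programming with applications to model predictive control," arXiv:1807.03214, 2018.

[2] A. Fischer, "A special Newton-type optimization method," *Optimization*, vol. 24, 1992.

[3] D. Liao-McPherson and I. Kolmanovsky, "FBstab: A stabilized semismooth quadratic programming algorithm with applications in model predictive control," arXiv:1901.04046, 2019.

[4] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1998.

[5] X. Xiao, Y. Li, Z. Wen, and L. Zhang, "A regularized semi-smooth Newton method with projection steps for composite convex programs," arXiv:1603.07870, 2016.

[6] A. Themelis and P. Patrinos, "SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators," arXiv:1609.06955, 2016.

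[7] A. Alphonse, P. Dvurechensky, I. P. A. Papadopoulos, and C. Sirotenko, "LeAP-SSN: A semismooth Newton method with global convergence rates," arXiv:2508.16468, 2025.

[8] K. Mishchenko, "Regularized Newton method with global $O(1/k^2)$ convergence," *SIAM J. Optim.*, vol. 33, 2023.

[9] N. Doikov and Y. Nesterov, "Gradient regularization of Newton method with Bregman distances," *Math. Program.*, vol. 204, 2024.

[10] C. Roos, "A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization," *SIAM J. Optim.*, vol. 16, 2006.

[11] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang, "Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming," arXiv:2604.04376, 2026.

[12] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[13] H. Attouch and B. F. Svaiter, "A continuous dynamical Newton-like approach to solving monotone inclusions," *SIAM J. Control Optim.*, vol. 49, 2011.

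[14] D.-H. Li, M. Fukushima, L. Qi, and N. Yamashita, "Regularized Newton methods for convex minimization problems with singular solutions," *Comput. Optim. Appl.*, vol. 28, 2004.

[15] J. Hu, T. Tian, S. Pan, and Z. Wen, "On the local convergence of the semismooth Newton method for composite optimization," arXiv:2211.01127, 2022.

[16] G. Banjac, P. Goulart, B. Stellato, and S. Boyd, "Infeasibility detection in the alternating direction method of multipliers for convex optimization," *J. Optim. Theory Appl.*, vol. 183, 2019.

[17] I. Ben Gharbia and J. C. Gilbert, "Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix," *Math. Program.*, vol. 134, 2012.

[18] P. Tseng, "Merit functions for semi-definite complementarity problems," *Math. Program.*, vol. 83, 1998.

[19] C. Kanzow and C. Nagel, "Semidefinite programs: New search directions, smoothing-type methods, and numerical results," *SIAM J. Optim.*, vol. 13, 2002.

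[20] M. Fukushima, Z.-Q. Luo, and P. Tseng, "Smoothing functions for second-order-cone complementarity problems," *SIAM J. Optim.*, vol. 12, 2002.

[21] D. Sun and J. Sun, "Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions," *Math. Program.*, vol. 103, 2005.

[22] E. H. Lieb, "Convex trace functions and the Wigner-Yanase-Dyson conjecture," *Adv. Math.*, vol. 11, 1973.

[23] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[24] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Program. Study*, vol. 14, 1981.

[25] P. Tseng, "Growth behavior of a class of merit functions for the nonlinear complementarity problem," *J. Optim. Theory Appl.*, vol. 89, 1996.
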